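# On the Worst-Case Price of Partial Battery Knowledge in Energy Harvesting IoT Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ energy harvesting (EH) sensors with batteries of size $B$ and independent Bernoulli requests and energy arrivals. An edge node may command at most $N$ sensors per slot, and it learns a battery level only when that sensor delivers an update. We ask by what factor this partial knowledge can raise the optimal average on-demand age of information (AoI), compared with exact knowledge. For fixed $N$ and $B$, we determine the order of the worst case over all request probabilities, harvesting rates and age caps: it is $\Theta(1)$ if $N\ge B$ and $\Theta(\log K)$ if $N<B$. The upper bounds are attained by a policy, termed *serve-then-prefetch*, that is computable in polynomial time and uses no battery information. The lower bound holds even if the only levels that the edge node cannot tell apart are $B-1$ and $B$. Conversely, a full-battery flag alone brings the cost within a constant factor of the exact-knowledge optimum. If the per-slot constraint is relaxed into a time average, the price is bounded by a constant that depends only on $B$.

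## I. Introduction

In an Internet of Things (IoT) sensing network, an edge node decides when each sensor spends its harvested energy on a status update. The freshness of the delivered information is commonly measured by the *age of information* (AoI) [1]. The edge node usually does not know how much energy a sensor currently holds, and keeping it informed takes signaling. It is therefore useful to know how much freshness can be lost without this signaling.

Age-optimal updating for one EH sensor that knows its own battery is studied in [2]–[4]. The works [5], [6] measure freshness only at the users' requests, and [5] schedules updates ahead of requests. Coarse battery knowledge is studied in [7], for a single device and a reward other than AoI. Hatami *et al.* [8] minimize on-demand AoI for many EH sensors under a per-slot transmission constraint and exact battery knowledge. Such a network is a weakly coupled Markov decision process, for which additive guarantees are known, under mixing assumptions, when the budget grows in proportion to $K$ [9].

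The closest work is that of Hatami, Leinonen and Codreanu [10], extended in [11]. There, the edge node has *partial battery knowledge*: it sees a level only inside a status update packet. The simulations in [10] show a fairly small gap between partial and exact knowledge. We know of no earlier worst-case bound on this gap under the per-slot constraint.

We consider the model of [10] and determine the order of the largest possible ratio between the two optimal costs, for a fixed budget $N$ and battery size $B$. The ratio is bounded if $N\ge B$ and is $\Theta(\log K)$ if $N<B$ (Theorem 2). The upper bounds hold for heterogeneous sensors at every $K$ and come with polynomial-time approximation algorithms (Theorem 1). Their constants depend on $N$ and $B$. The lower bound uses networks whose request and harvesting rates decrease with $K$ and whose age cap grows with $K$. For the time-average relaxation used in [10], the ratio is bounded in terms of $B$ alone (Theorem 3).

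The loss comes from *prefetching*, i.e., commanding a sensor that is not requested. Prefetching protects against slots with more than $N$ requests, and it is safest when the battery is full. An edge node that cannot see a full battery must wait a logarithmic factor longer to be confident of it. This matters when $N+1$ simultaneous requests can be as costly as the $B$ requests that exhaust a battery after a prefetch.

Our analysis borrows two techniques. Comparing a rate-based lower bound with a randomized policy is standard in AoI scheduling [12], and the rounding in Lemma 7 is a filtering argument in the style of [13]. We do not use the asymptotic optimality results of [8], [10], [11].

## II. System Model and Problem Formulation

### A. Network Model

There are $K$ sensors, and slots are indexed by $t=1,2,\dots$. The request indicators $r_k(t)$ and energy arrivals $e_k(t)$ are mutually independent Bernoulli variables with known means $p_k,\lambda_k\in(0,1]$. After seeing the requests of slot $t$, the edge node chooses commands $a_k(t)\in\{0,1\}$ subject to

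$$\sum_{k=1}^K a_k(t)\le N\quad\text{for all }t,\tag{1}$$

where $1\le N<K$. The update indicator and battery level obey

$$d_k(t)=a_k(t)\mathbf 1_{\{b_k(t)\ge1\}},\qquad b_k(t+1)=\min\{b_k(t)+e_k(t)-d_k(t),B\}.\tag{2}$$

All batteries start full.

### B. On-Demand Age of Information

Let $\tau_k(1)=1$ and $\tau_k(t+1)=1+(1-d_k(t))\tau_k(t)$. The AoI is $\Delta_k(t)=\min\{\tau_k(t),\Delta^{\max}\}$ for an integer $\Delta^{\max}\ge2$. Put $D=\Delta^{\max}-1$ and $A_k(t)=\min\{\tau_k(t),D\}$. A request in slot $t$ costs

$$\Delta_k(t+1)=1+(1-d_k(t))A_k(t).$$

We call the request *unserved* if $d_k(t)=0$, and we call the second term its *excess*. The average cost of a policy $\pi$ is

$$C_\pi=\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\sum_{k=1}^K\mathbb E[r_k(t)\Delta_k(t+1)].\tag{3}$$

We omit the factor $1/K$ used in [10], since it cancels in ratios.

### C. Battery Knowledge

Policies may be randomized and may use all past observations. Every policy sees the requests. We distinguish five classes by what else they see.

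| Class | Further observations |
|---|---|
| blind (bl) | none |
| partial (pa), as in [10] | at the end of slot $t$: $d_k(t)$, and $b_k(t)$ if $d_k(t)=1$ |
| low-level (lo) | as for partial, plus $\min\{b_k(t),B-1\}$ at the start of every slot |
| flag (fl) | $\mathbf 1_{\{b_k(t)=B\}}$ at the start of every slot |
| exact (ex) | $b_k(t)$ at the start of every slot |

A superscript denotes the infimum of (3) over a class, subject to (1). Thus

$$C^{\rm ex}\le C^{\rm lo}\le C^{\rm pa}\le C^{\rm bl},\qquad C^{\rm ex}\le C^{\rm fl}.\tag{4}$$

### D. Problem Formulation

We aim to determine the *price of partial battery knowledge*

$$\rho(K,N,B)=\sup\frac{C^{\rm pa}}{C^{\rm ex}},\tag{5}$$

where the supremum is over all $(p_k)$, $(\lambda_k)$ and $\Delta^{\max}$.

We write $f\lesssim g$ if $f\le cg$ for a constant $c$ that depends only on $N$ and $B$. We write $f\lesssim_B g$ if $c$ depends only on $B$. We also use

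$$P=\sum_kp_k,\qquad \varepsilon_k=p_k/\lambda_k,\qquad \theta_k=\min\{1/\lambda_k,D\}.$$

The index $k$ is dropped in statements about a single sensor.

## III. Serve-then-Prefetch: Status Updating with Approximation Guarantees

We first bound the cost of every policy from below by an explicit function of its update rates. We then design a policy whose cost is controlled by the same function. Finally, we show how to find good rates efficiently.

### A. A Lower Bound on the Average Cost

Fix a policy $\pi$ of any class. Write $\langle X\rangle$ for the limit of $H^{-1}\sum_{t\le H}\mathbb E[X(t)]$ along a sequence of horizons that attains (3). By a diagonal argument, we choose the sequence so that the countably many bounded averages used below all converge. Define

$$E_k=\langle r_k(1-d_k)A_k\rangle,\qquad x_k=\langle d_k\rangle,\qquad \nu_{k,j}=\langle d_k\mathbf 1_{\{b_k\le j\}}\rangle,$$

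and $T_k=\min\{1/x_k,D\}$, with $1/0=\infty$. Then $\nu_{k,B}=x_k$ and, for $s\ge0$,

$$C_\pi=P+\sum_kE_k,\quad x_k\le\lambda_k,\quad \sum_kx_k\le N,\quad \langle\mathbf 1_{\{\tau_k\le s\}}\rangle\le sx_k.\tag{6}$$

We repeatedly use that the requests of a slot are independent of the ages and battery levels at its start.

**Lemma 1.** *If $x<p$ and $\eta=1-x/p$, then $E\ge\frac{p\eta}{2}\min\{\frac{\eta}{2x},D\}$.*

*Proof.* Let $s=\lceil\min\{\eta/(2x),D\}\rceil-1$, so that $sx\le\eta/2$ and $s+1\le D$. By (6), requests with $\tau>s$ occur at rate at least $p(1-sx)$. The unserved ones among them have rate at least $p(1-sx)-x\ge p\eta/2$. Each has excess at least $s+1$. ∎

**Lemma 2.** *If $\lambda\le1/(2B)$ and $\varepsilon\le2$, then $E\gtrsim_B\nu_j\varepsilon^j\theta$ for $1\le j\le B$.*

*Proof.* Let $m=\lfloor1/(2B\lambda)\rfloor\ge1/(4B\lambda)$. Divide the $2jm$ slots after a slot $u$ into $j$ blocks of length $2m$. Let $Z_u$ be the event that no energy arrives in slots $u,\dots,u+2jm-1$ and that the second half of every block contains a request. This event is independent of $(b(u),d(u))$. Since $1-\lambda\ge4^{-\lambda}$ and $pm\le1$,

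$$\Pr(Z_u)=(1-\lambda)^{2jm}\big(1-(1-p)^m\big)^j\ge\frac14\Big(\frac{pm}2\Big)^j\ge\frac14\Big(\frac{\varepsilon}{8B}\Big)^j.$$

Suppose that $d(u)=1$, $b(u)\le j$ and $Z_u$ occurs. The blocks then contain at most $j-1$ updates, so some block contains none. A request in its second half, say in slot $t$, has excess at least $\min\{m,D\}$. Charge $u$ to $t$.

Each $t$ receives at most $B$ charges. Indeed, no energy arrives from the earliest slot charged to $t$ through slot $t-1$, so this interval contains at most $B$ updates. Hence $E\ge\nu_j\Pr(Z_u)\min\{m,D\}/B$, which gives the claim. ∎

To account for simultaneous requests, we define, for a set $S$ of sensors and positive numbers $U=(U_k)$,

$$\Phi_S(U)=\int_0^\infty\Big(\sum_{k\in S}p_k\mathbf 1_{\{U_k>s\}}\Big)^{N+1}ds=\sum_{k_0,\dots,k_N\in S}p_{k_0}\cdots p_{k_N}\min_iU_{k_i}.\tag{7}$$

This function is nondecreasing in $S$ and $U$, and homogeneous of degree one in $U$. By convexity,

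$$\Phi_{S\cup S'}\le2^N(\Phi_S+\Phi_{S'}).\tag{8}$$

**Lemma 3.** *Let $\pi$ satisfy (1). Suppose that $\sum_{k\in S}p_k\le2N$ and that every $k\in S$ has $p_k\le1/2$, $U_k\le T_k$ and $p_kU_k\le2$. Then $\Phi_S(U)\lesssim C_\pi$.*

*Proof.* Take $I\subseteq S$ with $|I|=N+1$. Put $U_I=\min_{k\in I}U_k$ and $s=U_I/(2N+2)\le D$. By (6) and a union bound, the event that $\tau_k>s$ for all $k\in I$ has frequency at least $1/2$. Thus $\langle\min_{k\in I}A_k\rangle\ge s/2$.

The set of requested sensors in $S$ equals $I$ with probability at least $4^{-2N}\prod_{k\in I}p_k$. In that case, (1) leaves one of these requests unserved. These events are disjoint for different $I$, so

$$\sum_IU_I\prod_{k\in I}p_k\lesssim\sum_kE_k.$$

This bounds the terms of (7) with distinct indices. The remaining terms total at most

$$\binom{N+1}2(2N)^{N-1}\sum_{k\in S}p_k^2U_k\lesssim P.\qquad∎$$

A *plan* is a pair $(\mathbf x,\mathcal R)$ with the following properties:

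- the rates satisfy $0\le x_k\le\lambda_k$ and $\sum_kx_k\le8N$;
- every sensor $k\in\mathcal R$ satisfies $x_k>p_k/2$ and $\varepsilon_k\le1/16$.

The factor $8$ leaves room for rounding. We call the sensors in $\mathcal R$ *reactive* and the others *background* sensors. With $T_k=\min\{1/x_k,D\}$, define

$$g_k=\begin{cases}x_k\varepsilon_k^B\theta_k,&k\in\mathcal R,\\ p_kT_k,&k\notin\mathcal R,\end{cases}\qquad M(\mathbf x,\mathcal R)=P+\sum_kg_k+\Phi_{\mathcal R}(T).\tag{9}$$

The *plan of a policy* consists of its update rates and the set of all sensors that qualify as reactive.

**Proposition 1.** *The plan of a policy $\pi$ satisfies $g_k\lesssim_B p_k+E_k$ for every $k$. This bound does not use (1). If $\pi$ satisfies (1), then also $M\lesssim C_\pi$.*

*Proof.* There are three cases for the first claim.

1. The sensor is reactive. If $\lambda\le1/(2B)$, apply Lemma 2 with $j=B$. Otherwise, $g\le\varepsilon\le2Bp$.
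2. The sensor has $x\le p/2$. Lemma 1 gives $E\ge pT/16$.
3. The sensor has $x>p/2$ and $\varepsilon>1/16$. Then $\varepsilon<2$ and $x>\lambda/32$, so $T\le32\theta$. If $\lambda>1/(2B)$, then $g\le64Bp$. Otherwise, Lemma 2 gives $E\gtrsim_B x\theta\ge pT/64$.

For the second claim, apply Lemma 3 with $S=\mathcal R$ and $U=T$. Its hypotheses hold because reactive sensors have $p_k\le1/16$ and $p_k<2x_k$, and $\sum_kx_k\le N$. ∎

### B. The Serve-then-Prefetch Policy

Fix a plan. For $k\in\mathcal R$, let

$$\ell_k=\lceil\log_2(1/\varepsilon_k)\rceil,\qquad W_k=\lceil4\ell_k/\lambda_k\rceil.$$

The policy has two versions, which differ in the *gate* that permits a prefetch and in the priority weights $T_k'$.

- **Timer gate.** The gate of $k$ is open if $k$ was not commanded in the preceding $W_k$ slots. Here $T_k'=\min\{\max\{1/x_k,\ell_k/\lambda_k\},D\}$.
- **Flag gate.** The gate of $k$ is open if $b_k(t)=B$. Here $T_k'=T_k$.

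> **Algorithm 1: Serve-then-prefetch**
>
> Order the reactive sensors by nonincreasing $T_k'$. In each slot:
>
> 1. If some reactive sensor is requested, command the first $N$ requested reactive sensors, or all of them if there are fewer.
> 2. Otherwise, *offer* the slot to at most one sensor, choosing $k$ with probability $x_k/(8N)$. Command it if it is a background sensor or if its gate is open.

Both versions satisfy (1), and the timer version is blind. The offers to sensor $k$ are i.i.d. over time and independent of all energy arrivals. Since $\sum_{k\in\mathcal R}p_k\le16N$, their probability $y_k$ satisfies

$$4^{-16N}x_k/(8N)\le y_k\le x_k.$$

**Lemma 4.** *Under Algorithm 1, $\langle A_k\rangle\lesssim T_k$ for background sensors and $\langle A_k\rangle\lesssim T_k'$ for reactive sensors.*

*Proof.* The case $x=0$ follows from $A\le D$. Otherwise, fix $t$ and let $v<t$ be the last slot offered to the sensor. The mean of $t-v$ is at most $1/y$. Whenever a slot sought in this proof does not exist, we use slot $0$ and the bound $\tau(t)\le t$.

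Consider a background sensor, for which we set $W=0$, or a reactive sensor with the timer gate. Its last command before $t$ occurs in a slot $c\ge v-W$. Let $c'<c$ be the last slot before $c$ with an energy arrival. The commands are independent of the arrivals, so $c-c'$ has mean at most $1/\lambda$. Since $b(c'+1)\ge1$, an update occurs in $(c',c]$. Therefore

$$\mathbb E[\tau(t)]\le1/y+W+1/\lambda.\tag{10}$$

For the flag gate, let $c'$ be the slot of the $B$-th last arrival before $v$. Either an update occurs in $[c',v)$, or the battery is full at $v$ and the offer produces an update. Thus $\mathbb E[\tau(t)]\le1/y+B/\lambda$.

The claim now follows from $y\gtrsim x$, $\lambda\ge x$ and $A=\min\{\tau,D\}$. ∎

**Lemma 5.** *Let $\varepsilon\le1/16$ and fix one type of gate. Suppose that a policy commands the sensor with probability at most $3x$ in each slot, and commands it without a request only when the gate is open. Then, for all $t$,*

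$$p\,\mathbb E[A(t)\mathbf 1_{\{b(t)=0\}}]\lesssim_B x\varepsilon^B\theta.$$

*Proof.* Suppose that $b(t)=0$. Let $v=t-n$ be the last earlier slot with a full battery. No energy overflows in slots $v,\dots,t-1$, so

$$d(v)=1,\qquad \tau(t)\le n,\qquad \sum_{i=v}^{t-1}(d(i)-e(i))=B.$$

Let $X$ count the requests in $(v,t)$ and let $Y$ count the arrivals in $[v,t)$. The number of commands without a request in $(v,t)$ is zero for the flag gate. For the timer gate it is at most $n/W$, because $a(v)=1$. Hence $X-Y\ge B-1-n/W$.

For a deterministic $v$, the variables $X$, $Y$ and $a(v)$ are independent. Put $\gamma=1/(4\varepsilon)\ge4$. Markov's inequality applied to $\gamma^{X-Y}$ gives

$$\Pr(X-Y\ge B-1-n/W)\le\gamma^{1-B+n/W}e^{np\gamma}e^{-n\lambda(1-1/\gamma)}\overset{(a)}{\le}(4\varepsilon)^{B-1}e^{-n\lambda/4},$$

where $(a)$ uses $(\ln\gamma)/W\le\lambda/4$, $p\gamma=\lambda/4$ and $1-1/\gamma\ge3/4$. Summing over $n$, we obtain

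$$\mathbb E[A(t)\mathbf 1_{\{b(t)=0\}}]\le3x(4\varepsilon)^{B-1}\sum_{n\ge1}\min\{n,D\}e^{-n\lambda/4}\le48x(4\varepsilon)^{B-1}\frac\theta\lambda.$$

Multiplying by $p=\varepsilon\lambda$ completes the proof. ∎

**Proposition 2.** *With either gate, the cost of Algorithm 1 is $\lesssim P+\sum_kg_k+\Phi_{\mathcal R}(T')$.*

*Proof.* By Lemma 4, a background sensor has average excess at most $p_k\langle A_k\rangle\lesssim g_k$.

A request for a reactive sensor $k$ is unserved only if its battery is empty or at least $N$ reactive sensors ahead of it are requested. The sensor is commanded with probability at most $p_k+y_k\le3x_k$. By Lemma 5, the first cause therefore contributes $\lesssim g_k$. By Lemma 4, the second cause contributes in total

$$\lesssim\sum_{k\in\mathcal R}p_kT_k'\Big(\sum_{i\text{ ahead of }k}p_i\Big)^N\le\Phi_{\mathcal R}(T').$$

The last step follows from (7), since $T_i'\ge T_k'$ whenever $i$ is ahead of $k$. ∎

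The next lemma bounds the cost of the timer. It is where the threshold $N\ge B$ enters.

**Lemma 6.** *For every plan, the timer gate satisfies $\Phi_{\mathcal R}(T')\lesssim M\log K$. If $N\ge B$, it satisfies $\Phi_{\mathcal R}(T')\lesssim M$.*

*Proof.* Let $G=\{k\in\mathcal R:T_k'>T_k\}$ and $z_k=\lambda_k/\ell_k$. For $k\in G$, we have $T_k=1/x_k<D$, and so $\theta_k=1/\lambda_k$. Moreover,

$$z_k<x_k,\qquad T_k'\le1/z_k,\qquad g_k\ge\varepsilon_k^B/\ell_k.\tag{11}$$

For the first claim, let $G'=\{k\in G:\varepsilon_k<K^{-2}\}$. Every $k\in\mathcal R\setminus G'$ has $T_k'\le3T_k\log_2K$. Hence

$$\Phi_{\mathcal R\setminus G'}(T')\le3\Phi_{\mathcal R}(T)\log_2K.$$

Every $k\in G'$ has $p_kT_k'\le\varepsilon_k\ell_k\le2\sqrt{\varepsilon_k}\le2/K$. Hence

$$\Phi_{G'}(T')\le\Big(\sum_{k\in G'}p_k\Big)^N\sum_{k\in G'}p_kT_k'\le2(16N)^{N-1}P.$$

The first claim follows from (8).

For the second claim, write $p_k=z_k\varepsilon_k\ell_k$. Hölder's inequality gives

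$$\Big(\sum_{k\in G}p_k\mathbf 1_{\{T_k'>s\}}\Big)^{N+1}\le\Big(\sum_{k\in G}z_k\Big)^N\sum_{k\in G}z_k(\varepsilon_k\ell_k)^{N+1}\mathbf 1_{\{T_k'>s\}}.$$

Integrating and using (11), we get

$$\Phi_G(T')\le(8N)^N\sum_{k\in G}(\varepsilon_k\ell_k)^{N+1}\overset{(a)}{\lesssim}\sum_{k\in G}\frac{\varepsilon_k^B}{\ell_k}\le M,$$

where $(a)$ uses $N\ge B$ and $\varepsilon_k\ell_k^{N+2}\lesssim1$. Since $T_k'=T_k$ on $\mathcal R\setminus G$, (8) completes the proof. ∎

### C. Finding a Good Plan

**Lemma 7.** *There is a plan with $M\lesssim C^{\rm ex}$. For fixed $N$ and $B$ and rational parameters given in binary, such a plan can be found in polynomial time.*

*Proof.* An *option* for sensor $k$ consists of a rate and a label, reactive or background. The rate is $0$ or a number $\lambda_k2^{-i}\ge\min\{p_k/2,1/D\}$ with an integer $i\ge0$. The reactive label is allowed only if the rate exceeds $p_k/2$ and $\varepsilon_k\le1/16$. An option has a value $g$ given by (9). Its *height* $h$ is $T$ if it is reactive and $0$ otherwise.

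Let $\mu_k$ be a probability distribution on the options of sensor $k$, and let $\mu_k[\cdot]$ denote its expectation. Consider the convex program

$$\begin{aligned}\text{minimize}\quad&P+\sum_k\mu_k[g]+\int_0^\infty\Big(\sum_kp_k\,\mu_k\{h>s\}\Big)^{N+1}ds\\ \text{subject to}\quad&\sum_k\mu_k[x]\le2N.\end{aligned}\tag{12}$$

Take the plan of any policy satisfying (1). Replace each rate below $\min\{p_k/2,1/D\}$ by $0$, which changes no term of $M$. Round the other rates up to the nearest permitted value, keeping the labels. The total rate and $M$ at most double. By Proposition 1, the optimal value of (12) is thus $\lesssim C^{\rm ex}$.

There are polynomially many options, and the integrand has polynomially many constant pieces. The ellipsoid method [14] therefore solves (12) to additive error $P\le C^{\rm ex}$ in polynomial time.

Fix such a solution. By Markov's inequality, the options of sensor $k$ with $x\le4\mu_k[x]$ and $g\le4\mu_k[g]$ have total weight at least $1/2$. Choose one of least height $h_k$ among them. Then $\mathbf 1_{\{h_k>s\}}\le2\mu_k\{h>s\}$ for all $s$. The chosen options have total rate at most $8N$, so they form a plan. Its value $M$ is at most $2^{N+1}$ times the objective in (12). ∎

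### D. Approximation Guarantees

**Theorem 1.** *For every network of Section II, Algorithm 1 with the plan of Lemma 7 has cost*

1. *$\lesssim C^{\rm ex}$ with the flag gate;*
2. *$\lesssim C^{\rm ex}\log K$ with the timer gate;*
3. *$\lesssim C^{\rm ex}$ with the timer gate, if $N\ge B$.*

*In particular, $C^{\rm ex}$, $C^{\rm fl}$ and the infimum of $M$ over all plans agree up to factors that depend only on $N$ and $B$.*

*Proof.* For the flag gate, $T'=T$, so Proposition 2 bounds the cost by a constant times $M$ for every plan. For the timer gate, combine Proposition 2 with Lemma 6. All claims now follow from Lemma 7 and (4). ∎

## IV. The Price of Partial Battery Knowledge

### A. Per-Slot Transmission Constraint

We now show that the logarithm is unavoidable when $N<B$. The first step is that frequent updates cannot all be taken from a full battery unless the edge node can see that it is full.

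**Lemma 8.** *Let $B\ge2$. For every low-level policy, every sensor and every integer $n\ge1$,*

$$\nu_{B-1}\ge\tfrac12(1-\lambda)^n(x-1/n).$$

*Proof.* Suppose that $d(u)=1$ and $b(u)=B$, and let $\sigma$ be the next slot in which the sensor is commanded. In slots $u+1,\dots,\sigma$, its level is $B-1$ or $B$, so the edge node observes $\min\{b,B-1\}=B-1$. It receives no further packet from this sensor before deciding in slot $\sigma$.

Hence, with all other randomness fixed, changing this sensor's arrivals $e(u),e(u+1),\dots$ changes no decision up to and including slot $\sigma$. The event

$$F_u=\{d(u)=1,\ b(u)=B,\ \sigma\le u+n\}$$

is therefore independent of these arrivals.

Updates that are not followed by a command within $n$ slots have rate at most $1/n$. So the events $F_u$ have rate at least $x-\nu_{B-1}-1/n$. Given $F_u$, with probability $(1-\lambda)^n$ no energy arrives in slots $u,\dots,u+n-1$. Slot $\sigma$ then carries an update at level $B-1\ge1$. Different $u$ give different $\sigma$, and thus

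$$\nu_{B-1}\ge(1-\lambda)^n(x-\nu_{B-1}-1/n).$$

Rearranging proves the claim. ∎

**Theorem 2.** *For fixed $N,B\ge1$ and all $K>N$,*

$$\rho(K,N,B)=\begin{cases}\Theta(1),&N\ge B,\\ \Theta(\log K),&N<B,\end{cases}$$

*with constants that depend only on $N$ and $B$. If $N<B$, then for every $K>N$ there is a network of identical sensors in which even $C^{\rm lo}\gtrsim C^{\rm ex}\log K$.*

*Proof.* The upper bounds follow from Theorem 1 and (4), because the timer policy is blind. By (4), all ratios are at least one. It remains to prove the last claim when $K$ exceeds a constant depending on $N$ and $B$.

Let $N<B$, and give all sensors the parameters

$$\varepsilon=K^{-1/B},\qquad p=\frac{\varepsilon^{(B-1)/N}}K,\qquad \lambda=\frac p\varepsilon,\qquad \Delta^{\max}=K^3.$$

Since $1\le(B-1)/N\le B-1$ and $P=Kp$,

$$K^{-2}\le\lambda\le K^{-1},\qquad P\le1,\qquad K\varepsilon^B=1,\qquad P^{N+1}/\lambda=1.\tag{13}$$

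For large $K$, we have $\varepsilon\le1/16$, $\lambda\le1/(2B)$ and $\theta=1/\lambda$.

*Exact knowledge.* Take $x_k=\lambda$ and make all sensors reactive. By (13), this is a plan with

$$M=P+K\varepsilon^B+P^{N+1}/\lambda\le3.$$

Proposition 2 with the flag gate gives $C^{\rm ex}\lesssim1$.

*Low-level knowledge.* Fix a low-level policy $\pi$ with update rates $x_k$. Put

$$L=\tfrac14\ln(1/\varepsilon)=\frac{\ln K}{4B},\qquad S=\{k:x_k<2\lambda/L\}.$$

Suppose first that $|S|\ge K/2$. For large $K$, the numbers $U_k=L/(2\lambda)$, $k\in S$, satisfy $U_k\le T_k$ and $pU_k=\varepsilon L/2\le2$. Lemma 3 and (13) give

$$C_\pi\gtrsim\Big(\frac P2\Big)^{N+1}\frac L{2\lambda}=\frac L{2^{N+2}}.$$

Otherwise, more than $K/2$ sensors have $x_k\ge2\lambda/L$. Let $n=\lceil L/\lambda\rceil$. For these sensors, $x_k-1/n\ge\lambda/L$. Also,

$$(1-\lambda)^n\ge e^{-2\lambda n}\ge e^{-2L-1}=\sqrt\varepsilon/e.$$

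Lemma 8 gives $\nu_{k,B-1}\ge\lambda\sqrt\varepsilon/(2eL)$. Lemma 2 with $j=B-1$ then gives $E_k\gtrsim\varepsilon^{B-1/2}/L$. Summing over these sensors and using (13),

$$C_\pi\gtrsim\frac{K\varepsilon^{B-1/2}}L=\frac{e^{2L}}L\ge L.$$

In both cases $C_\pi\gtrsim\log K$, which concludes the proof. ∎

For example, take $N=1$, $B=2$, $p_k=K^{-3/2}$, $\lambda_k=1/K$ and $\Delta^{\max}=K^3$. An edge node that receives all reports and always knows which batteries are empty still loses a factor of order $\log K$. An edge node that knows only which batteries are full loses at most a constant factor.

### B. Relaxed Transmission Constraint

The relaxed problem of [10] replaces (1) by

$$\limsup_{H\to\infty}\frac1H\sum_{t=1}^H\sum_{k=1}^K\mathbb E[a_k(t)]\le N.\tag{14}$$

We mark its optimal costs by a subscript $\rm R$.

**Theorem 3.** *For every network of Section II, $C^{\rm pa}_{\rm R}\le C^{\rm bl}_{\rm R}\lesssim_B C^{\rm ex}_{\rm R}$. The constant is independent of both $K$ and $N$.*

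*Proof.* Fix an exact-knowledge policy satisfying (14), with update rates $x_k$ and average excesses $E_k$. Then $\sum_kx_k\le N$, and Lemma 1 and the first claim of Proposition 1 apply. It suffices to give each sensor a blind policy with command rate at most $x$ and average excess $\hat E\lesssim_B p+E$.

For a background sensor, command independently with probability $x$ in each slot. By (10) with $y=x$ and $W=0$, we have $\hat E\le2pT=2g$.

For a reactive sensor with $x\ge p$, command exactly at the requests. Lemma 5 gives $\hat E\lesssim_B g$.

For a reactive sensor with $x<p$, put $\eta=1-x/p<1/2$ and $s=\lceil2\eta/p\rceil$. The gaps between requests, with the first measured from slot $0$, are i.i.d. A gap is at most $s$ with probability $q\ge1-e^{-2\eta}\ge\eta$. If the gap before a request is at most $s$, skip that request with probability $\eta/q$. Command at all other requests, and in no other slots. The command rate is $p(1-\eta)=x$.

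Let $\xi_i$ be the excess of the $i$-th request, with $\xi_0=0$. If this request is skipped, then $\xi_i\le\min\{s,D\}+\xi_{i-1}$. It is skipped with probability $\eta$, independently of $\xi_{i-1}$. A request that is not skipped has positive excess only if the battery is empty, which Lemma 5 covers. Since $\xi_i\le D$, per-slot averages are $p$ times per-request averages. Therefore

$$\hat E\le p\eta\min\{s,D\}+\eta\hat E+c_Bg$$

for a constant $c_B$ depending only on $B$. It follows that

$$\hat E\lesssim_B p+p\eta\min\{\eta/p,D\}+g\lesssim_B p+E,$$

where the last step uses Lemma 1, $x<p$ and Proposition 1. ∎

## V. Conclusion

We studied how much partial battery knowledge can increase the optimal on-demand AoI in an EH network with a per-slot transmission budget. For fixed $N$ and $B$, the worst-case factor is bounded if $N\ge B$ and is $\Theta(\log K)$ otherwise. The unbounded loss comes from not knowing when a battery is full. A full-battery flag reduces it to a constant factor, and the time-average relaxation does not exhibit it. We did not optimize the constants, and we leave open whether the bound for $N\ge B$ under the per-slot constraint can be made independent of $N$.
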